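# Online Learning with Best-Action Queries over Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-action query tells an online learner which action is best in the current round. Russo et al. showed that $k$ such queries reduce the regret over $T$ rounds from $\sqrt T$ to $\min\{\sqrt T,T/k\}$. We ask what a query is worth if it names the best action over a window of up to $w$ upcoming rounds. For $n$ actions, full feedback and $kw\lesssim T/\log^2(2w)$, we prove that the minimax regret is of order
$$\sqrt{T\log n}\,\exp\!\Big(-\Theta\Big(\frac{k^2w}{T\log n}\Big)\Big)+\min\Big\{\sqrt{T\log n},\ \frac{T\log n}{kw}\Big\}.$$
Thus the rate does not improve until $k$ reaches $\sqrt{T\log n/w}$. It then falls by a factor $\sqrt w$ while $k$ grows by a factor of only $O(\sqrt{\log w})$. From there on, the name of one action is as useful as seeing every loss in the window. The fall requires adaptive timing: any learner that draws its query times in advance, for instance uniformly, is worse by a factor of order $\sqrt w$ in the last regime.

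## 1 Introduction

In prediction with experts, a learner picks one of $n$ actions in each of $T$ rounds and competes with the best fixed action. The minimax regret is $\Theta(\sqrt{T\log n})$ [8]. Russo et al. [12] let the learner ask an oracle, at most $k$ times, for the best action of the current round. They proved that Hedge with uniformly random query times has regret $O(T\log n/k)$.

Expensive advice often concerns a period of time. An analyst is asked which policy will do best over the coming week, and a simulator is run over a batch of upcoming jobs. We therefore let the oracle look up to $w$ rounds ahead, while its answer remains the name of a single action. How many single-round queries is such a query worth?

Three answers are plausible. Applying the result of [12] to blocks of $w$ rounds gives $O(T\log n/k)$ again, which suggests one. On fair coin flips a window query saves about $\sqrt w$ units of loss, which suggests $\sqrt w$. Counting the rounds covered suggests $w$. We show that the factor $\sqrt w$ determines when queries begin to help, and that the factor $w$ determines the regret soon afterwards. A Gaussian decay in $k$ joins the two regimes.

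### 1.1 Our Model

An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^n$, where $n\ge2$. In round $t$ the learner picks an action $i_t$, pays $\ell_t(i_t)$, and then sees $\ell_t$. Intervals of rounds are sets of integers.

Before picking $i_t$, the learner may issue a *window query*. It names a round $u\le T$ with $t\le u\le t+w-1$, and the oracle returns an action minimizing $\sum_{s=t}^u\ell_s(i)$, with ties broken toward the smallest index. The learner may issue at most $k\ge1$ queries on every run. Its regret is
$$R_T(\mathcal A)=\sup_{\ell}\Big(\mathbb E\sum_{t=1}^T\ell_t(i_t)-\min_i\sum_{t=1}^T\ell_t(i)\Big),$$
and $R^*$ denotes the infimum over algorithms. The case $w=1$ is the full feedback model of [12]. Throughout,
$$d=\log_2n,\qquad L=2+\lceil\log_2w\rceil,\qquad \kappa=k\sqrt{\frac{w}{Td}}.$$

### 1.2 Our Results

**Minimax regret.** Our main result combines Theorems 3.2, 4.2 and 4.3. We have not optimized constants.

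**Theorem 1.1.** *There are universal constants $c,C>0$ such that, whenever $T\ge4d$ and $kw\le T/\max\{128,L^2\}$,*
$$c\Big(\sqrt{Td}\,e^{-C\kappa^2}+\min\Big\{\sqrt{Td},\frac{Td}{kw}\Big\}\Big)\ \le\ R^*\ \le\ C\Big(\sqrt{Td}\,e^{-c\kappa^2}+\min\Big\{\sqrt{Td},\frac{Td}{kw}\Big\}\Big).$$

For a large enough constant $C'$, this gives three regimes.

| Budget | Order of the minimax regret |
|---|---|
| $\kappa\le1$ | $\sqrt{Td}$ |
| $1\le\kappa\le C'\sqrt{\log 2w}$ | $\sqrt{Td}\,e^{-\Theta(\kappa^2)}$ |
| $\kappa\ge C'\sqrt{\log 2w}$ | $Td/(kw)$ |

The middle regime is invisible at $w=1$. When $w$ is a power of $T$, it makes the regret exponent a discontinuous function of the budget exponent. For example, take $n=2$ and $w=\sqrt T$. With $T^{1/4}$ queries the regret is still $\Theta(\sqrt T)$, while $O(T^{1/4}\sqrt{\log T})$ queries bring it to $O(T^{1/4})$.

**Stronger oracles.** The lower bound $\Omega(Td/(kw))$ in the last regime holds even if each query reveals the next $w$ loss vectors in full (Theorem 4.3).

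**Scheduled queries.** If the query times are drawn before the game, the regret is $\Omega(Td/(k\sqrt w))$ for $\kappa\ge1$ (Theorem 4.4). In the example above, this is $\Omega(\sqrt{T/\log T})$ in place of $O(T^{1/4})$.

### 1.3 Technical Challenges

For $w=1$, the saving from a query is at least the variance of that round's loss under Hedge, so uniform queries cancel the second-order term of Hedge. Inside a long window, however, losses can fluctuate and then cancel. Hedge pays for the fluctuations, while a query issued at the start of the window saves nothing.

We therefore also query whenever the log-weight of an action reaches a new extreme. Each query acts like a call option struck at the current level. If the log-weight moves by $M$, these options use query probability proportional to $M$. Together with a correction to the distribution played without queries, they cancel the second-order term and leave a surplus proportional to $M^2$.

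The surplus pays for halving the learning rate. By Cauchy–Schwarz, $J$ halvings over $T/w$ blocks need about $\sqrt{JdT/w}$ queries. So the budget affords $J\approx\kappa^2$ halvings, which explains the Gaussian term. The lower bound mirrors this argument with $J$ geometrically growing loss scales.

Two further issues arise. The end of a window must be named before we know how long a move will last, and the budget must hold on every run. We handle the first with dyadic checkpoints and the second with online rounding.

## 2 Related Work

**Best-action queries.** The closest works are Russo et al. [12] and Di Gregorio et al. [10]. The latter obtain the same rate from pairwise comparisons through a variance cancellation, show that it is tight in $n$, and treat noise and convex losses. Bacchiocchi et al. [3] study bandit feedback. In all three papers a query concerns a single round and the algorithms fix their query times in advance.

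**Hints and comparisons.** Bhaskara et al. [5] obtain horizon-independent regret from a comparison in every round. On the Euclidean ball, Bhaskara et al. [4] obtain logarithmic regret from $O(\sqrt T)$ adaptively timed hints and show that $o(\sqrt T)$ hints do not help. Their threshold is the nearest precedent for our transition. Their hints concern one round, are charged in proportion to the squared norm of the loss, and exploit the curvature of the ball.

**Borrowed techniques.** The link between regret and option pricing appears in [9, 1]. Replicating a square by a strip of options is classical [7], as is stop-loss hedging [6]. Halving the learning rate when a counter fills up follows AdaHedge [11]. Our rounding step is in the spirit of Alaei's magician problem [2]. The lower bounds use two standard devices: product instances, and replacing advice by a random guess.

## 3 Hedge with $k$ Window Queries

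Hedge with rate $\eta\le1$ starts from the uniform distribution and updates $p_{t+1}(i)\propto p_t(i)e^{-\eta\ell_t(i)}$. We measure all performance by the *score*
$$\xi_t(i)=\ln\frac{p_{t+1}(i)}{p_t(i)}=-\eta\ell_t(i)-\ln\sum_jp_t(j)e^{-\eta\ell_t(j)}.$$

**Lemma 3.1.** *The scores have the following properties.*

*(a) $|\xi_t(i)|\le\eta$ and $\langle p_t,\xi_t\rangle\ge-\sum_ip_t(i)\xi_t(i)^2$.*

*(b) If $i^*$ is the oracle's answer for $[t,u]$, then $\sum_{s=t}^u\xi_s(i^*)\ge\big(\ln\frac{p_{u+1}(i)}{p_t(i)}\big)_+$ for every $i$.*

*(c) On an interval beginning when Hedge is started, any sequence of actions $i_t$ has regret at most $\big(d-\sum_t\xi_t(i_t)\big)/\eta$.*

*Proof.* (a) The two terms defining $\xi_t(i)$ lie in $[-\eta,0]$ and $[0,\eta]$. Moreover,
$$1=\sum_ip_t(i)e^{\xi_t(i)}\le1+\langle p_t,\xi_t\rangle+\sum_ip_t(i)\xi_t(i)^2.$$

(b) The action $i^*$ maximizes $p_{u+1}(i)/p_t(i)$. The maximum is at least $1$ because both vectors sum to $1$.

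(c) The regret to $i$ equals $\sum_t(\xi_t(i)-\xi_t(i_t))/\eta$, and $\sum_t\xi_t(i)\le\ln n\le d$ by telescoping. ∎

In particular, plain Hedge with $\eta=\sqrt{d/T}$ has regret at most $2\sqrt{Td}$ over at most $T$ rounds.

**Theorem 3.2.** *If $d\le T$ and $kwL^2\le T$, there is an algorithm $\mathcal A$ with at most $k$ window queries such that $R_T(\mathcal A)\le2\sqrt{Td}$ and*
$$R_T(\mathcal A)\le\max\Big\{4\sqrt{Td}\;2^{-\kappa^2/2^{24}},\ 2^{11}\frac{Td}{kw}\Big\}.$$

We cut the horizon into $N=\lceil T/w\rceil$ blocks of at most $w$ rounds. We analyze one block first.

### 3.1 One Block: A Quadratic Surplus

Put $\delta=1/(512L)$. Fix a block $[t_0,t_1]$ and a running copy of Hedge with $\eta\le\delta$. The objects defined next depend only on the losses, and not on the learner's randomness.

**Legs.** For each action $i$ we cut the block into consecutive *legs*, the first starting at $t_0$. A leg of $i$ that starts in round $s$ has *weight* $a=p_s(i)$. For $t\ge s$, put
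$$Y_t=\ln\frac{p_t(i)}a,\qquad M_t=\max_{s\le u\le t}|Y_u|.$$
The last round $\sigma$ of the leg is the first round $t\ge s$ with $|Y_{t+1}|\ge\delta$. The next leg of $i$ starts at $\sigma+1$. We suppress the dependence of these quantities on the leg.

The *clock* after round $t$ is the sum of $aM_{\min\{t,\sigma\}+1}^2$ over all legs with $s\le t$. Let $t_*$ be the first round of the block after which the clock is at least $1$, or $t_*=t_1$ if there is none. All running legs are ended at $t_*$, so that $\sigma=t_*$ for them, and no further legs start. The final clock value is
$$S=\sum_{\text{legs}}aM_{\sigma+1}^2.$$

Since $|\xi_t(i)|\le\eta\le\delta$, every leg satisfies
$$M_\sigma\le\delta,\qquad M_{\sigma+1}\le2\delta,\qquad a/2\le p_t(i)\le2a\quad\text{for }t\in[s,\sigma+1].\tag{1}$$
Hence the legs containing a given round have total weight at most $2$. One round therefore adds at most $8\delta^2$ to the clock, and $S\le2$.

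**Checkpoints.** The first leg of each action has the single *checkpoint* $t_1$. The checkpoints of a later leg are $t_1$ and the rounds $s+2^l-1<t_1$ with $l\ge0$. Every leg has at most $L$ checkpoints. Its *expiry* $\bar\sigma$ is its first checkpoint that is at least $\sigma$. The leg is *open* during $[s,\bar\sigma]$.

**Tickets.** In each round $\tau\in[s,\sigma]$, the leg issues a *ticket* of mass $32a\mu_\tau$, where
$$\mu_s=\eta,\qquad\mu_\tau=M_\tau-M_{\tau-1}\quad(\tau>s).$$
By (1), the tickets of a leg have total mass $32a(\eta+M_\sigma)\le64\delta a$.

A ticket is valid during $[\tau,\bar\sigma]$. Its holder queries the window from $\tau$ to the first checkpoint at or after $\tau$, and plays the answer throughout that window. If the leg has not ended by then, the holder queries the window up to the next checkpoint, and so on. Let $\beta_t$ be the total mass of tickets valid in round $t$.

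**Correction.** For $t\le t_*$, define $g_t(i)$ as the sum of two parts.

- (G1) The quantity $16a(\eta+M_t)+8aY_t$ for the leg of $i$ containing $t$.
- (G2) The mass of every ticket issued by a leg of $i$, in a round $\tau$, such that $\sigma<t\le\bar\sigma$ and $Y_u>Y_\tau$ for all $u\in[\sigma+1,t]$.

**Play.** In a round $t\le t_*$, a learner without a ticket samples from
$$q_t=p_t+\frac{\|g_t\|_1\,p_t-g_t}{1-\beta_t}.$$
In the first round of $[t_*+1,t_1]$ in which it has no ticket, if there is one, it issues a *closing query* for the rest of the block and plays the answer. Everything needed in round $t$ is determined by $\ell_1,\dots,\ell_{t-1}$.

For $w=1$ we have $q_t=p_t$ and $\beta_t=32\eta$, so the scheme reduces to Hedge with a constant query probability.

**Lemma 3.3.** *In every round $t\le t_*$, each action has at most $L$ open legs, $\beta_t\le1/4$, and $0\le g_t(i)\le p_t(i)/4$. In particular, $q_t$ is a probability distribution.*

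*Proof.* We claim that for every open leg, $[s,\sigma]$ contains one of the rounds
$$t_0,\qquad t,\qquad t-2^l\quad(1\le2^l<w).$$
This is clear for first legs and for legs with $\sigma\ge t$. For any other open leg, $\sigma<t\le\bar\sigma$. The least power of two that is at least $\sigma-s+1$ is at most $2(\sigma-s)+1$. Thus $t-\sigma\le\bar\sigma-\sigma\le\sigma-s$, which gives $t-s\ge2(t-\sigma)$. So $[t-\sigma,t-s]$ contains a power of two, and this power is less than $w$. The claim follows.

The list has at most $L$ rounds. Each action therefore has at most $L$ open legs, and all open legs together have weight at most $2L$. Hence $\beta_t\le128\delta L=1/4$.

Part (G1) lies between $0$ and $40\delta a\le80\delta p_t(i)$. If a leg contributes to (G2), then $p_t(i)>p_\tau(i)\ge a/2$ for one of its tickets, so it contributes at most $64\delta a\le128\delta p_t(i)$. Summing over the open legs of $i$ gives $g_t(i)\le p_t(i)/4$. Consequently the entries of $q_t$ are nonnegative, and they sum to $1$. ∎

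**Lemma 3.4.** *For any leg, with $z=|Y_{\sigma+1}|$ and $M=M_{\sigma+1}$,*
$$\sum_{\tau=s}^\sigma\mu_\tau|Y_{\sigma+1}-Y_\tau|\ \ge\ \frac{z^2+(M-z)^2}2.$$

*Proof.* Let $\tau\in[s+1,\sigma+1]$ and $M_{\tau-1}<\theta\le M_\tau$. Then $|Y_\tau|=M_\tau$ and $\theta\le M_\tau\le\theta+\eta$, so
$$|Y_{\sigma+1}-Y_\tau|\ge|z-M_\tau|\ge|z-\theta|-\eta\mathbf 1\{\theta<z\}.$$
Integrate over $\theta\in(0,M]$. The index $\tau=\sigma+1$ contributes zero on the left, so
$$\sum_{\tau=s+1}^\sigma\mu_\tau|Y_{\sigma+1}-Y_\tau|\ge\frac{z^2+(M-z)^2}2-\eta z.$$
The remaining term, $\tau=s$, equals $\eta z$. ∎

Define the *cost* of the block as the sum, over its tickets, of the mass times the number of queries the ticket requires.

**Lemma 3.5.** *The cost of the block is at most $32\eta+32\sqrt S+2^{16}L^2S$. If the learner takes every ticket with probability equal to its mass, and never holds two at once, then*
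$$\mathbb E\sum_{t=t_0}^{t_1}\xi_t(i_t)\ge S.$$

*Proof.* **Cost.** A ticket of a first leg requires one query. The weights of first legs sum to $1$, so by Cauchy–Schwarz they cost at most $32(\eta+\sqrt S)$.

Every later leg follows a leg that ended with $M_{\sigma+1}\ge\delta$, and by (1) it has at most twice the weight of that leg. Later legs thus have total weight at most $2S/\delta^2$. They cost at most $L\cdot64\delta\cdot2S/\delta^2=2^{16}L^2S$.

**Decomposing the score.** In a round $t\le t_*$, the learner has no ticket with probability $1-\beta_t$. By Lemmas 3.1(a) and 3.3,
$$(1-\beta_t)\langle q_t,\xi_t\rangle=(1-\beta_t+\|g_t\|_1)\langle p_t,\xi_t\rangle-\langle g_t,\xi_t\rangle\ge-2\sum_ip_t(i)\xi_t(i)^2-\langle g_t,\xi_t\rangle.$$
Applying Lemma 3.1(b) to each of its windows, a ticket scores at least $(Y_{\bar\sigma+1}-Y_\tau)_+$. A closing query scores at least $0$. The expected score is therefore at least
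$$\sum_{\text{tickets}}32a\mu_\tau(Y_{\bar\sigma+1}-Y_\tau)_+-\sum_{t=t_0}^{t_*}\langle g_t,\xi_t\rangle-2\sum_{t=t_0}^{t_*}\sum_ip_t(i)\xi_t(i)^2.\tag{2}$$

**Part (G2) replaces $\bar\sigma$ by $\sigma$.** Fix a ticket. Let $\rho$ be the first round $u\ge\sigma+1$ with $Y_u\le Y_\tau$ or $u=\min\{\bar\sigma,t_*\}+1$. The ticket appears in (G2) exactly during $[\sigma+1,\rho-1]$. Per unit of mass, it contributes $Y_{\sigma+1}-Y_\rho$ to the middle term of (2). Put
$$E=\mathbf 1\{\bar\sigma>t_*\}\,(Y_{t_*+1}-Y_\tau)_+.$$
In each case in the definition of $\rho$, we have $(Y_{\bar\sigma+1}-Y_\tau)_++E\ge(Y_\rho-Y_\tau)_+$. It follows that
$$(Y_{\bar\sigma+1}-Y_\tau)_++Y_{\sigma+1}-Y_\rho\ \ge\ (Y_{\sigma+1}-Y_\tau)_+-E.\tag{3}$$
Indeed, this is immediate if $\rho=\sigma+1$. Otherwise $Y_{\sigma+1}>Y_\tau$, and we use $(Y_\rho-Y_\tau)_+\ge Y_\rho-Y_\tau$.

For a ticket of action $i$, we have $E\le p_{t_*+1}(i)/p_\tau(i)\le2p_{t_*+1}(i)/a$. Only legs open at $t_*$ can have $E\ne0$. By Lemma 3.3, the mass-weighted sum of the errors $E$ is at most
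$$128\delta L\sum_ip_{t_*+1}(i)=1/4.$$
This sum vanishes unless $t_*<t_1$, in which case $S\ge1$. So it is always at most $S$.

**Part (G1) cancels the second-order term.** Fix a leg of $i$, let $z$ and $M$ be as in Lemma 3.4, and put $V=\sum_{t=s}^\sigma\xi_t(i)^2$. Since $\eta+M_t=\sum_{\tau=s}^t\mu_\tau$ and $\xi_t(i)=Y_{t+1}-Y_t$,
$$\sum_{t=s}^\sigma(\eta+M_t)\xi_t(i)=\sum_{\tau=s}^\sigma\mu_\tau(Y_{\sigma+1}-Y_\tau),\qquad2\sum_{t=s}^\sigma Y_t\xi_t(i)=z^2-V.$$
By (1), the leg contributes at least $-4aV$ to the last term of (2). Now use (3) and the identity $2x_+-x=|x|$. Apart from the errors $E$, the whole contribution of the leg to (2) is at least
$$16a\sum_{\tau=s}^\sigma\mu_\tau|Y_{\sigma+1}-Y_\tau|+4a(V-z^2)-4aV\ \ge\ 4az^2+8a(M-z)^2\ \ge\ 2aM^2,$$
where the first inequality is Lemma 3.4. Summing over legs and subtracting the errors leaves at least $2S-S=S$. ∎

### 3.2 The Whole Horizon: A Gaussian Decay

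Let $J$ be the largest positive integer satisfying
$$Jd\le2^{-23}\,\frac{k^2}N\qquad\text{and}\qquad2^{J-1}\sqrt{\frac dT}\le2^{-9}\,\frac kN,\tag{4}$$
and let $J=0$ if there is none. Put $\eta_j=2^{J-j}\sqrt{d/T}$ for $1\le j\le J$. Since $k\le N/L^2$, all these rates are at most $\delta$.

Call the learner *eligible* in round $t$ if it holds no valid ticket from an earlier round and has spent at most $k/2$ queries on tickets. Let $\pi_t$ be the probability of this event.

> **Algorithm 1: Hedge with Window Queries**
>
> 1. For each phase $j=1,\dots,J$, start a fresh copy of Hedge with rate $\eta_j$. Play whole blocks as in Section 3.1 until their final clock values sum to at least $3d$.
> 2. In round $t$ of a phase, an eligible learner takes at most one of the tickets issued in that round. It takes each with probability equal to its mass divided by $\pi_t$.
> 3. If rounds remain after phase $J$, play a fresh copy of Hedge with rate $\sqrt{d/T}$ and no queries.

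The oracle's answers never affect which tickets are taken. The learner can therefore compute $\pi_t$ from past losses, by tracking the joint distribution of its ticket and its query count. This takes polynomially many arithmetic operations.

*Proof of Theorem 3.2.* We show that Algorithm 1 respects the budget and that
$$R_T(\mathcal A)\le2^{1-J}\sqrt{Td}.\tag{5}$$
For $J=0$ it is plain Hedge, so assume $J\ge1$.

**Total cost.** The phases are determined by the losses. The clock values in one phase sum to at most $3d+2\le5d$. By (4), their total over all phases satisfies $S_{\rm tot}\le5Jd\le2^{-20}k^2/N$. By Lemma 3.5 and Cauchy–Schwarz, the total cost of all blocks is at most
$$32\eta_1N+32\sqrt{NS_{\rm tot}}+2^{16}L^2S_{\rm tot}\le\frac k{16}+\frac k{32}+\frac k{16}\le\frac k4.$$

**Rounding.** Suppose inductively that every ticket issued before round $t$ was taken with probability equal to its mass. Let $\nu_t$ be the mass issued in round $t$. The learner holds an earlier valid ticket with probability $\beta_t-\nu_t$. By Markov's inequality, it has spent more than $k/2$ queries on tickets with probability at most $1/2$. Thus
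$$\pi_t\ge\tfrac12-\beta_t+\nu_t\ge\tfrac14+\nu_t.$$
So Step 2 is well defined, and each new ticket is taken with probability equal to its mass.

**Budget.** On every run, tickets use at most $k/2+L$ queries. From $J\ge1$ and (4) we get $2^{23}\le k^2/N\le k/L^2$, so $L\le k/4$. A closing query occurs only in a block with $S\ge1$, so there are at most $S_{\rm tot}\le k/4$ of them. The total is at most $k$.

**Regret.** By Lemmas 3.1(c) and 3.5, the expected regret of phase $j$ to any action is at most $d/\eta_j$. If the phase is completed, it is at most $-2d/\eta_j$. For $j<J$, this equals $-d/\eta_{j+1}$ and offsets the next phase. For $j=J$, it equals $-2\sqrt{Td}$ and offsets Step 3. The total expected regret is therefore nonpositive if the first phase is completed. Otherwise it is at most $d/\eta_1=2^{1-J}\sqrt{Td}$. This proves (5).

Finally, for any $J\ge0$, the integer $J+1$ violates one of the conditions in (4). Recall that $N\le2T/w$. If it violates the first, then $J+1>\kappa^2/2^{24}$, and (5) is at most $4\sqrt{Td}\,2^{-\kappa^2/2^{24}}$. If it violates the second, then (5) is at most $2^{10}Nd/k\le2^{11}Td/(kw)$. ∎

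## 4 Lower Bounds

Throughout this section, $T\ge4d$ and $kw\le T/128$. Put $D=\lfloor d\rfloor\ge d/2$. Identify the first $2^D$ actions with $\{-1,1\}^D$ in lexicographic order, and let any other actions copy the first one. All our instances have the form
$$\ell_t(i)=\frac{1-\alpha_t\varepsilon_t\,i[c_t]}2.$$
Here $\alpha_t\in[0,1]$ is an amplitude, $i[c_t]$ is coordinate $c_t$ of action $i$, and the $\varepsilon_t$ are uniform signs, independent of each other and of everything else. A round is *active* if $\alpha_t>0$. Writing $y_t=i_t[c_t]$, the realized regret is
$$\frac12\Big(\sum_{c=1}^D|Z_c|-\sum_t\alpha_t\varepsilon_ty_t\Big),\qquad Z_c=\sum_{t:\,c_t=c}\alpha_t\varepsilon_t.\tag{6}$$
The expectation of (6) over a random instance is a lower bound on $R_T(\mathcal A)$. We estimate its first term using a consequence of Hölder's inequality:
$$\mathbb EZ^4\le A(\mathbb EZ^2)^2\quad\Longrightarrow\quad\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/A}.\tag{7}$$

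The *range* of a query issued in round $t$ is $[t,t+w-1]$. A round is *covered* if it lies in the range of some query. Whether round $t$ is covered, and the action played if it is not, depend only on $\ell_1,\dots,\ell_{t-1}$ and the learner's randomness. Uncovered rounds therefore contribute zero in expectation to the second sum in (6). The next lemma controls the covered rounds.

**Lemma 4.1.** *Fix $(\alpha_t,c_t)_{t\le T}$ and a set $U$ of rounds. Call a query relevant if its range meets $U$, and let $K$ be the number of relevant queries. Suppose that the active rounds in any range meeting $U$ use at most $b\ge1$ coordinates. Then*
$$\mathbb E\sum_{t\in U}\varepsilon_ty_t\le\sqrt{2bw}\;\mathbb EK.$$

*Proof.* Condition on the learner's randomness and on the signs outside $U$. The answer to each irrelevant query is then fixed. By the tie-breaking rule, the answer to a relevant query equals $-1$ outside at most $b$ known coordinates, so it has at most $2^b$ candidates.

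Let $G$ be the sum of $\varepsilon_ty_t$ over the covered rounds of $U$. It suffices to bound $\mathbb EG$. Consider a simulated run in which each relevant query receives a uniformly random candidate as its answer. On inconsistent histories, extend the learner arbitrarily within its budget.

In this run, $\varepsilon_t$ for $t\in U$ is independent of everything up to and including the choice of $i_t$. Also, at most $wK$ rounds of $U$ are covered. Since $\cosh\theta\le e^{\theta^2/2}$, for every $\theta>0$,
$$\mathbb E_{\rm sim}\exp(\theta G-\theta^2wK/2)\le1.$$
Given all the signs, the simulated run coincides with the true run with probability at least $2^{-bK}$, where $K$ is the count in the true run. Hence the true run satisfies
$$\mathbb E\exp(\theta G-\theta^2wK/2-bK\ln2)\le1.$$
Jensen's inequality gives $\mathbb EG\le(\theta w/2+b/\theta)\mathbb EK$. Take $\theta=\sqrt{2b/w}$. ∎

We first show that the decay cannot be faster than Gaussian.

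**Theorem 4.2.** *Every algorithm with at most $k$ window queries has*
$$R_T(\mathcal A)\ge\tfrac1{64}\sqrt{Td}\;2^{-2^{14}\kappa^2}.$$

*Proof.* Put
$$J=\Big\lceil\frac{2^{12}k^2w}{TD}\Big\rceil,\qquad m=\Big\lfloor\frac T{2JD}\Big\rfloor.$$
Our assumptions give $Jw\le w+T/4\le T/2$ and $JD\le D+T/4\le T/2$. Thus $m\ge1$ and $JDm\ge T/4$.

Lay out $J$ consecutive *periods*. Period $h$ begins with $w$ inactive rounds. These are followed by $D$ segments of $m$ rounds each, where segment $c$ uses coordinate $c$ and amplitude $2^{h-J}$. The periods fit into the horizon. For $j\le J$, *instance $j$* consists of periods $1,\dots,j$ followed by inactive rounds.

No query can see across the $w$ inactive rounds that follow a period. So the run through period $h$ has the same law in all instances $j\ge h$. Let $k_h$ be its expected number of queries in period $h$. Instance $J$ shows that $\sum_hk_h\le k$. Consequently $\sum_j\sum_{h\le j}2^{h-j}k_h\le2k$, and we can fix $j$ with
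$$\sum_{h\le j}2^{h-j}k_h\le2k/J.$$

In instance $j$, apply Lemma 4.1 to the active rounds of each period, with $b=2+\lfloor w/m\rfloor$. This gives
$$\mathbb E\sum_t\alpha_t\varepsilon_ty_t\le2^{j-J}\sqrt{2bw}\,\frac{2k}J\le2^{j-J}\Big(\frac{4k\sqrt w}J+\frac{3kw}{J\sqrt m}\Big).$$
Each term in parentheses is at most $D\sqrt m/8$. For the first, use $J^2D^2m\ge JD\cdot T/4\ge2^{10}k^2w$. For the second, use $JDm\ge T/4\ge24kw$.

By Jensen's inequality, dropping the earlier periods can only decrease $\mathbb E|Z_c|$. Thus (7) with $A=3$ gives $\mathbb E|Z_c|\ge2^{j-J}\sqrt m/2$. By (6), the expected regret is at least
$$2^{j-J}\frac{D\sqrt m}8\ge\frac{2^{-J}}8\sqrt{\frac{TD}J}\ge\frac{4^{-J}}8\sqrt{TD}.$$
To finish, use $J\le1+2^{13}\kappa^2$ and $D\ge d/2$. ∎

The next bound dilutes the informative rounds among ties, as in [12].

**Theorem 4.3.** *Even if each query reveals all loss vectors in its range, every algorithm with at most $k$ queries has*
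$$R_T(\mathcal A)\ge\tfrac1{64}\min\Big\{\sqrt{Td},\frac{Td}{kw}\Big\}.$$

*Proof.* Put $v=\min\{T/D,\,(T/(4kw))^2\}\ge1$. Independently, make each round active with probability $vD/T$, with amplitude $1$ and a uniform coordinate. Then $\mathbb EZ_c^2=v$ and $\mathbb EZ_c^4\le v+3v^2\le4v^2$. By (7), $\mathbb E|Z_c|\ge\sqrt v/2$.

At most $kw$ rounds are covered, and whether a round is covered is independent of whether it is active. Hence
$$\mathbb E\sum_t\alpha_t\varepsilon_ty_t\le kw\cdot\frac{vD}T\le\frac{D\sqrt v}4.$$
By (6), the expected regret is at least $D\sqrt v/8$, which gives the claim. ∎

Theorems 3.2, 4.2 and 4.3 together prove Theorem 1.1.

Finally, call an algorithm *scheduled* if it draws the rounds of its queries before the game. Its window lengths and actions may still be adaptive.

**Theorem 4.4.** *If $\kappa\ge1$, every scheduled algorithm with at most $k$ window queries has*
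$$R_T(\mathcal A)\ge\frac{Td}{800\,k\sqrt w}.$$

*Proof.* Take $B=\lfloor T/w\rfloor$ consecutive blocks of $w$ rounds, and leave any remaining rounds inactive. Put $v=(B/(20k))^2\ge1$. Independently, make each block active with probability $vD/B$. This is at most $1$ because $k^2\ge Td/w\ge BD$. An active block has amplitude $1$ and a single uniformly chosen coordinate.

Then $\mathbb EZ_c^2=vw$ and $\mathbb EZ_c^4\le3vw^2+3v^2w^2\le6v^2w^2$. By (7), $\mathbb E|Z_c|\ge\frac25\sqrt{vw}$.

Let $U$ be the set of active rounds. Each range meets at most two blocks, and the schedule is independent of $U$. The expected number of relevant queries is therefore at most $2kvD/B=D\sqrt v/10$. Applying Lemma 4.1 conditionally on the amplitudes and coordinates, with $b=2$, gives
$$\mathbb E\sum_t\alpha_t\varepsilon_ty_t\le D\sqrt{vw}/5.$$
By (6), the expected regret is at least $D\sqrt{vw}/10=DB\sqrt w/(200k)$. To finish, use $D\ge d/2$ and $B\ge T/(2w)$. ∎

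## 5 Conclusions

We determined the minimax regret with best-action queries over windows, jointly in $T$, $n$, $k$ and $w$, up to universal constants in the prefactor and in the exponent. Foresight produces a sharp transition that is absent for single-round queries, and it makes adaptive timing necessary.

Our lower bounds hold for $kw\le T/128$, while the matching upper bound needs $kw\le T/L^2$. The factor $L^2$ comes from having to name the end of each window in advance, and we do not know whether it is necessary. The sharp constant in the Gaussian exponent also remains open, as does the case of an oracle that accepts only windows of length exactly $w$.
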